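# WHICH CLASSES CAN PRODUCTS OF SPECTRAL FEATURES RECOVER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Products of spectral coordinates can predict classes that linear combinations miss. Which classes are these, and could other features of similar complexity reach more? We answer both questions for every sparse stochastic block model with positive connection rates and equal expected degrees. Take the eigenfunctions above the Kesten–Stigum threshold, and close their span under multiplication and under the block transition operator. Linear features detect exactly the targets correlated with the span. Polynomial features detect exactly those correlated with the closure, using one annotated vertex and degree $O(\log N)$ in the graph. For every other target, all polynomials of degree up to $c(\log N)^2/\log\log N$ have correlation at most $N^{-c}$, even with $N^{1-\delta}$ annotations. This characterizes logarithmic-degree recovery class by class, where earlier thresholds decide only whether some class is recoverable. It also makes quadratic enrichment a complete test: if it detects no new target, no estimator in this degree range does.

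## 1 INTRODUCTION

A spectral classifier computes a few coordinates from a graph and fits a rule to the annotated vertices. Anonymous (2027) asks whether the gain from multiplying these coordinates reflects new directions or a changed regularizer, and separates the two explanations on constructed graphs and image benchmarks. Behind that comparison lies a more general question: **what information about the classes do products expose, and what do they leave out?**

We study it in the stochastic block model, the standard random model of a sparse graph with latent classes. The Kesten–Stigum threshold divides its eigenfunctions into those that produce outlying eigenvectors and those that do not. It is tempting to apply the threshold one eigenfunction at a time and to regard a class supported below it as invisible. That conclusion is false, even for a class with eigenvalue zero.

We show that **products of spectral coordinates detect every target that any polynomial of logarithmic degree can detect**, and we identify these targets by a finite computation on the model. Logarithmic degree is the usual benchmark for efficient estimation in random graphs. It allows power iteration, long walk counts, and counts of arbitrary subgraphs with $O(\log N)$ edges. None of these reaches a class that products miss.

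The argument has three steps. Theorem 1 finds the limit of a label-free spectral kernel. Theorem 2 determines what polynomials of the limiting coordinates detect. Theorem 3, the main result, adds the converse for all low-degree estimators. Section 5 then returns to quadratic features.

## 2 RELATED WORK: ENRICHMENT, THRESHOLDS AND LOW DEGREE

The threshold originates in the branching-process limits of Kesten & Stigum (1966). Mossel & Peres (2003) show that it governs whether the type census of a tree retains any information about the root. Above it, some community structure can be recovered efficiently (Massoulié, 2014; Mossel et al., 2018; Bordenave et al., 2018; Abbe & Sandon, 2018). Dong & McKenzie (2026) determine the linear correlations between Bethe Hessian eigenvectors and planted directions. Our kernel uses centered self-avoiding walks, as in Mossel et al. (2018) and Hopkins & Steurer (2017). The link between spectral coordinates and branching martingales appears in Massoulié (2014) and Bordenave et al. (2018).

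Schramm & Wein (2022) introduced the Jensen and cumulant argument for low-degree estimation on which Appendix A.3 builds. The closest result is that of Sohn & Wein (2025, Theorem 6.1). For pairwise community estimation, they bound the squared degree-$D$ correlation by $(C/N)\sum_{t\le D}(\Delta\theta^2)^t$, where $\Delta$ is the mean degree and $\theta$ is the nontrivial eigenvalue of largest modulus. This gives hardness up to degree $N^c$ when every eigenvalue is subcritical. Once a single eigenvalue is supercritical, the bound is uninformative at a constant multiple of $\log N$, for every class. We treat that regime and determine which classes remain out of reach.

Fu et al. (2026) compare low-degree estimation with message passing in the rank-one spiked Wigner model. Troiani et al. (2024) show how learned directions can expose further ones in Gaussian multi-index models. To our knowledge, the closure criterion, the linear independence behind it, and its matching lower bound are new.

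## 3 A COMMON MODEL AND A SPECTRAL KERNEL

Fix a positive probability vector $\pi$ on $q$ blocks, a mean degree $\Delta>0$, and a symmetric kernel $P(a,b)>0$ with $\sum_bP(a,b)\pi_b=1$. The $N$ vertices have independent types $\sigma_u\sim\pi$. Given the types, the edges $A_{uv}$ are independent Bernoulli variables with means $\Delta P(\sigma_u,\sigma_v)/N$.

Kernels act on $L^2(\pi)$ by $(Pf)(a)=\sum_bP(a,b)f(b)\pi_b$, and their powers are operator powers. Let $\varphi_0=1,\varphi_1,\dots,\varphi_{q-1}$ be an orthonormal eigenbasis of $P$, with eigenvalues $\theta_0=1$ and $|\theta_j|<1$ for $j\ge1$. Number the nonconstant eigenfunctions so that $\Delta\theta_j^2>1$ exactly for $1\le j\le d$. These are the *supercritical* eigenfunctions. Write $\mu_j=\Delta\theta_j$ and $\varphi=(\varphi_1,\dots,\varphi_d)$.

**The closure.** Let $\mathcal A$ be the smallest linear space containing $1,\varphi_1,\dots,\varphi_d$ that is closed under pointwise products and under $P$. It consists of the functions constant on the cells of a partition. To compute that partition, group the blocks by their value of $\varphi$. Then split cells until any two blocks in one cell have the same expected number of neighbors in every cell.

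**Targets and estimators.** A *target* is a function $y$ on the blocks with mean zero and variance one, such as a balanced binary class. Fix an annotated set $S$ of size $m$ and a query $i\notin S$. Define

$$\operatorname{Corr}_D(y)=\sup_g\frac{\mathbb E[g\,y(\sigma_i)]}{\sqrt{\mathbb E g^2}}.\tag{1}$$

The supremum is over nonzero polynomials of degree at most $D$ in the entries of $A$. Their coefficients may depend arbitrarily on the model and on the full types $\sigma_S$. The least mean squared error in this class is $1-\operatorname{Corr}_D(y)^2$.

**The kernel.** Suppose $d\ge1$, so that $\Delta>1$. Choose $r_0$ with $\Delta^{-1/2}<r_0<\min_{1\le j\le d}|\theta_j|$, and put $\mathbb D_0=\{|z|\le r_0\}$. Center a small closed disc at each distinct supercritical eigenvalue, so that all the discs are disjoint and lie in $|z|<2$. Appendix A.2 constructs a real polynomial $R(z)=\sum_LR_Lz^L$ of degree $O(\log N)$ with

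$$|R|\le N^{-2}\ \text{ on }\mathbb D_0,\qquad |R-1|\le N^{-2}\ \text{ on the small discs}.\tag{2}$$

For $u\ne v$, sum over self-avoiding paths $\gamma$ to define

$$K_{uv}=N\sum_{L\ge1}R_L\Delta^{-L}\sum_{\substack{\gamma:u\to v\\|\gamma|=L}}\ \prod_{e\in\gamma}\Big(A_e-\frac\Delta N\Big).\tag{3}$$

Set $K=0$ if $d=0$. The kernel uses no labels. It serves as the Gram matrix of the spectral coordinates, and its entrywise powers supply their products.

## 4 WHAT DO PRODUCTS RECOVER?

### 4.1 The coordinates have an explicit limit

Consider a branching process with root type $\sigma\sim\pi$. A vertex of type $a$ has independent $\operatorname{Poisson}(\Delta P(a,b)\pi_b)$ numbers of children of each type $b$. The Kesten–Stigum limit $W\in\mathbb R^d$ has entries

$$W_j=\lim_{n\to\infty}\mu_j^{-n}\sum_{v\text{ in generation }n}\varphi_j(\sigma_v).$$

It has exponential moments of every order, and $\mathbb E[W\mid\sigma]=\varphi(\sigma)$ (Appendix A.1).

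**Theorem 1 (Limit of the spectral kernel).** *On any fixed finite set of vertices, the array $((\sigma_u)_u,(K_{uv})_{u\ne v})$ converges to $((\sigma_u)_u,(\langle W_u,W_v\rangle)_{u\ne v})$ in law and in all joint moments. Here the pairs $(\sigma_u,W_u)$ are independent copies of $(\sigma,W)$.*

Eigenvalues may be negative, repeated, or exactly at the threshold.

### 4.2 Products generate the whole closure

Define a space of functions on the blocks by

$$\mathcal V_p=\big\{a\mapsto\mathbb E[f(W)\mid\sigma=a]:\ f\text{ a polynomial of degree at most }p\big\}.$$

A target correlates with some degree-$p$ polynomial of $W$ exactly when it is not orthogonal to $\mathcal V_p$.

**Theorem 2 (Exact reach of polynomial features).** *The linear and quadratic spaces are*

$$\mathcal V_1=\operatorname{span}\{1,\varphi_1,\dots,\varphi_d\},\qquad
\mathcal V_2=\mathcal V_1+\operatorname{span}_{1\le j,k\le d}\Big\{\Big(I-\frac{P}{\Delta\theta_j\theta_k}\Big)^{-1}(\varphi_j\varphi_k)\Big\}.\tag{4}$$

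*There is an integer $p(q)$, depending only on the number of blocks, such that $\mathcal V_p=\mathcal A$ for all $p\ge p(q)$. Two blocks give the same conditional law of $W$ if and only if they lie in the same cell of $\mathcal A$. The laws belonging to distinct cells are linearly independent.*

**Why it holds.** The closure permits repeated graph propagation, whereas a polynomial of $W$ reads only one vertex. The two agree because the noise in $W$ already records the branching process around that vertex. Each conditional moment generating function is the exponential of an entire function. A theorem of Borel makes distinct functions of this form linearly independent. The conditional moments therefore span an algebra, and the branching recursion makes that algebra invariant under $P$.

### 4.3 A completeness theorem: no low-degree estimator reaches further

**Theorem 3 (Class-by-class recovery criterion).** *Fix the model, a target $y$ and $\delta\in(0,1)$, and let $1\le m\le N^{1-\delta}$.*

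*(a) If $y\not\perp\mathcal A$, then for $p\ge p(q)$ fixed and any $v\in S$, the score*

$$g=y(\sigma_v)\,(1+K_{iv})^p\tag{5}$$

*has degree $O(\log N)$, and its ratio in Eq. (1) tends to a positive limit.*

*(b) If $y\perp\mathcal A$, there is $c>0$, depending only on the model and $\delta$, such that for all large $N$,*

$$\operatorname{Corr}_D(y)\le N^{-c}\qquad\text{whenever}\qquad D\le\frac{c(\log N)^2}{\log\log N}.\tag{6}$$

Thus the set of detectable targets does not change between a large multiple of $\log N$ and nearly $(\log N)^2$. Within that range, it is also the same for one annotation as for $N^{1-\delta}$ annotations.

**Why it holds.** A degree-$D$ polynomial of the graph can involve $2D$ vertices in one monomial. We show that, up to a negligible remainder, it depends on the *hidden types* only through interactions of order $t=O(D/\log N)$ (Lemma 2). A target orthogonal to $\mathcal A$ reaches the annotations along paths that carry only subcritical eigenvalues. Knowing the cells of the vertices on a path could amplify this signal, but the estimator can use only $t$ such vertices at once. The amplification is at most $D^{O(t)}$, which cannot offset the small annotated fraction.

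## 5 WHEN IS A QUADRATIC GAIN MORE THAN REWEIGHTING?

### 5.1 The limiting gain does not depend on the penalty

Choose a fixed set $T$ of landmark vertices outside $S\cup\{i\}$, and use the coordinates $\Phi_u=(K_{uv})_{v\in T}$. Let $f_p(W)$ be the least-squares projection of $y(\sigma)$ onto polynomials of degree at most $p$ in $W$. Its reduction in squared error is $\Gamma_p=\mathbb Ef_p(W)^2$.

**Corollary 1 (Limit of the enriched classifier).** *Fit ridge regression to the labels $y(\sigma_v)$, $v\in S$, using the monomials of degree at most $p$ in $\Phi$, summed squared loss and any fixed positive-definite penalty. Let $N\to\infty$, then $m\to\infty$, then $|T|\to\infty$. The query label and score converge jointly in law to $(y(\sigma),f_p(W))$. Moreover,*

$$\Gamma_1=\sum_{j=1}^d\Big(1-\frac1{\Delta\theta_j^2}\Big)\langle y,\varphi_j\rangle^2,\qquad\Gamma_p>0\iff y\not\perp\mathcal V_p.$$

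*If $y$ takes values $\pm1$ and $\Gamma_p>0$, a fixed threshold on the score has limiting accuracy above one half.*

### 5.2 Quadratic features test for every higher-order direction

**Corollary 2 (A complete quadratic test).** *The following are equivalent: (i) $\mathcal V_2=\mathcal V_1$; (ii) $\mathcal A=\mathcal V_1$; (iii) the embedding $a\mapsto\varphi(a)$ takes exactly $d+1$ values. When they hold, every target missed by linear features satisfies Eq. (6). When they fail, some target has $\Gamma_1=0<\Gamma_2$.*

Condition (iii) says that the embedded blocks form a simplex. A simplex also appears in the exact scalar-matching condition of Anonymous (2027, Corollary 2). Our test concerns which targets are detectable. Products may still improve the fit to a target that linear features already detect.

Quadratic features need not exhaust the closure. Take $P=1+\theta\varphi_1\otimes\varphi_1$ with $\varphi_1$ injective, $\theta$ small and $\Delta\theta^2>1$. Then $\mathcal A$ contains every function, so powers of one coordinate detect every target, although all remaining eigenvalues vanish. Since $\dim\mathcal V_p\le p+1$, some target needs $p\ge q-1$.

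### 5.3 A gain can come entirely from coordinate noise

Take six equally likely blocks $(a,y)\in\{-1,0,1\}\times\{\pm1\}$. Put $\varphi_1=\sqrt{3/2}\,a$ and $h=\sqrt2(\varphi_1^2-1)$, and let

$$\Delta=8,\qquad P=1+\tfrac12\varphi_1\otimes\varphi_1+\tfrac1{16}(h\otimes y+y\otimes h).$$

The nonzero nontrivial eigenvalues are $1/2$ and $\pm1/16$, so only $\varphi_1$ is supercritical. The class $y$ is independent of $\varphi_1(\sigma)$, and no function of the population coordinate predicts it. Nevertheless,

$$\mathbb E[yW^2]=\big\langle y,(I-P/2)^{-1}\varphi_1^2\big\rangle=\frac{32}{1023\sqrt2}>0.$$

The square detects the class through the variance of the empirical coordinate. An analysis that replaces empirical coordinates by their population values would miss this gain.

## 6 DISCUSSION AND CONCLUSION

Which classes do products recover? Linear features, however they are weighted, detect the targets correlated with the supercritical span. Products extend that span to its closure, and no other estimator of logarithmic degree extends it further. Quadratic features already reveal whether the two spaces differ.

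The scope has three limits. First, the theorems concern block models with equal expected degrees and the walk kernel in Eq. (3); they do not analyze normalized Laplacian coordinates on image graphs. Second, Theorem 3 decides whether nonzero correlation is possible, and does not say that products attain the best correlation. Third, Eq. (6) bounds polynomial scores in mean square and is not a running-time lower bound. Low-degree predictions can fail (Jia & Vijayaraghavan, 2026), and composing two logarithmic-degree filters already leaves the stated range.

## A PROOFS

Constants $C$ may change from line to line. They depend only on the model, on $\delta$, and in Appendix A.2 on the moment considered. Theorems 1 and 2 are trivial when $d=0$, so Appendices A.1–A.2 assume $d\ge1$.

### A.1 The limiting coordinates and proof of Theorem 2

**Generating functions.** Let $W^{(n)}$ be the normalized generation-$n$ sum. It is a martingale because $\Delta P\varphi_j=\mu_j\varphi_j$. For $\xi\in\mathbb C^d$, view $\mathbb E[e^{\xi\cdot W^{(n)}}\mid\sigma]$ as a function on the blocks. The Poisson offspring law shows that it equals $e^{\chi_n(\xi)}$, where

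$$\chi_0(\xi)=\xi\cdot\varphi,\qquad\chi_{n+1}(\xi)=\Delta P\big[e^{\chi_n(\xi/\mu)}-1\big].\tag{7}$$

Here $\xi/\mu$ is coordinatewise division.

Put $\rho=\Delta/\min_{1\le j\le d}\mu_j^2<1$, $b=1+\max_a|\varphi(a)|$ and $B=b^2/(1-\rho)$. We claim that

$$\|\chi_n(\xi)-\xi\cdot\varphi\|_\infty\le B|\xi|^2\qquad\text{for }|\xi|\le1/B.$$

If this holds for $n$, then $|\chi_n(\xi)|\le b|\xi|\le1$ on that ball. Using $|e^z-1-z|\le|z|^2$ in Eq. (7) bounds the next error by $\rho(B+b^2)|\xi|^2\le B|\xi|^2$. This proves the claim.

Since every $|\mu_j|>1$, iterating Eq. (7) bounds $\chi_n$ on each compact set, uniformly in $n$. The martingale therefore has bounded exponential moments of all orders and converges. Its limit satisfies

$$\psi(\xi):=\mathbb E[e^{\xi\cdot W}\mid\sigma]=e^{\chi(\xi)},\qquad\chi(\xi)=\Delta P[\psi(\xi/\mu)-1],\tag{8}$$

where $\chi$ is entire and $\chi(0)=0$.

**Moments.** For a finite list $I$ of coordinate indices, let $M_I$ and $\kappa_I$ be the conditional joint moment and cumulant, and put $\mu_I=\prod_{j\in I}\mu_j$. Differentiating Eq. (8) gives $\kappa_I=(\Delta P/\mu_I)M_I$. For $|I|\ge2$ we have $|\mu_I|>\Delta$. Hence, with $\mathcal P$ ranging over partitions of the list,

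$$M_I=\sum_{\mathcal P}\prod_{I'\in\mathcal P}\kappa_{I'},\qquad\kappa_{(j)}=\varphi_j,\qquad
\kappa_I=\sum_{\ell\ge1}\Big(\frac{\Delta P}{\mu_I}\Big)^{\ell}\sum_{|\mathcal P|\ge2}\prod_{I'\in\mathcal P}\kappa_{I'}\quad(|I|\ge2).\tag{9}$$

Taking $|I|\le2$ proves Eq. (4).

**The closure.** Let $\mathcal V=\bigcup_p\mathcal V_p$. A function is orthogonal to every Taylor coefficient of $\psi$ exactly when it is orthogonal to every value of $\psi$. Thus $\mathcal V=\operatorname{span}\{\psi(\xi):\xi\in\mathbb R^d\}$. Induction in Eq. (7) gives $\chi_n(\xi)\in\mathcal A$ for real $\xi$, so $\mathcal V\subseteq\mathcal A$.

We use Borel's theorem (Borel, 1897; Lang, 1987, Ch. VII): *if $h_1,\dots,h_n$ are entire functions on $\mathbb C$ and $h_j-h_k$ is nonconstant whenever $j\ne k$, then $e^{h_1},\dots,e^{h_n}$ are linearly independent over $\mathbb C$.*

Write $a\sim a'$ when $\psi_a\equiv\psi_{a'}$, that is, when the two conditional laws agree. For inequivalent blocks, $\chi_a-\chi_{a'}$ is not identically zero and vanishes at the origin. Choose a point where all these differences are nonzero, and restrict to the complex line joining it to the origin. Borel's theorem shows that the distinct functions $\psi_a$ are linearly independent.

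Consequently $\mathcal V$ is the space of *all* functions constant on the classes of $\sim$. It is therefore an algebra containing $1,\varphi_1,\dots,\varphi_d$. It also contains $\chi(\xi)=\log\psi(\xi)$ for real $\xi$. Equation (8) gives

$$P\psi(\xi/\mu)=1+\chi(\xi)/\Delta\in\mathcal V,$$

so $P\mathcal V\subseteq\mathcal V$. By minimality, $\mathcal V=\mathcal A$. This also proves the statements about conditional laws.

**A uniform degree.** Fix $q$ and $d$. By Eq. (9), each $\langle y,M_I\rangle$ is a rational function of $(\Delta,\pi,P,\theta,\varphi,y)$. Its denominator is a product of determinants $\det(\mu_{I'}\mathrm{Id}-\Delta P)$ with $|I'|\ge2$, which never vanish on admissible models. By Hilbert's basis theorem, finitely many of the numerators generate the ideal of all of them. Thus there is a $p$, depending only on $q$ and $d$, for which $y\perp\mathcal V_p$ implies $y\perp\mathcal V$. Maximizing over $d<q$ gives $p(q)$. □

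### A.2 Proof of Theorem 1

**The filter.** The union of the discs has connected complement. Runge's theorem therefore gives a polynomial $R_*$ within $1/8$ of zero on $\mathbb D_0$ and within $1/8$ of one on the small discs. Averaging it with $\overline{R_*(\bar z)}$ makes it real. For odd $n$, put

$$R=\sum_{j>n/2}\binom njR_*^j(1-R_*)^{n-j}.$$

Its error on every disc is at most $2^n(9/64)^{n/2}=(3/4)^n$. Taking $n=O(\log N)$ gives Eq. (2).

**Shapes.** Fix the types of finitely many *terminal* vertices, and consider $\mathbb E\prod_{h=1}^kK_{u_hv_h}$. Expand it over $k$-tuples of paths. The *junctions* of their union are the terminals and the vertices of degree at least three. They cut the union into *chains*. All edges of a chain are used by the same set of paths. A chain is *private* if only one path uses it, and *long* if it has at least two edges.

A *shape* records the junctions, the chains, the route of each path, and which chains are long. Name the nonterminal vertices in order of first appearance. A tuple is then specified uniquely by its shape, the lengths of its long chains, and an injective placement of these vertices.

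Suppose a shape has $J$ chains and $b$ nonterminal junctions, and put $x=J-b$. Since $3b\le2J$, we have $J\le3x$. Also $J=O(\log N)$, so there are at most $(\log N)^{Cx}$ shapes with a given $x$.

An edge used $r$ times contributes

$$\Delta^{-r}\,\mathbb E[(A_e-\Delta/N)^r\mid\sigma]=N^{-1}\Delta^{1-r}Q_r,$$

where $Q_1(a,a')=P(a,a')-1$ and $Q_r=P+O(1/N)$ for $r\ge2$. Integrating the interior types of a chain of length $\ell$ replaces $Q_r$ by $Q_r^\ell$. Let $N'$ be the number of nonterminal vertices in the graph, and let $v=b+\sum(\ell-1)$ be the number used. The shape contributes

$$N^{k-x}\sum_{\text{lengths}}\frac{(N')_v}{N^v}\prod_{h=1}^kR_{L_h}\ \mathbb E\prod_{\text{chains}}(\Delta^{1-r}Q_r)^\ell.\tag{10}$$

Here $(N')_v$ is the falling factorial and $L_h$ is the length of path $h$. Each kernel is evaluated at the endpoint types of its chain.

**Summing the lengths.** The sum in Eq. (10) has large cancellations, so we keep the falling factorial exact. Fourier inversion gives $(N')_v/N^v=\int\zeta^v\,d\nu$, where

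$$\zeta=\frac{N'}Ne^{\mathrm is},\qquad d\nu=\frac{N'!}{N'^{N'}}\exp(N'e^{\mathrm is}-\mathrm iN's)\frac{ds}{2\pi},\qquad|s|\le\pi.$$

This complex measure has mass one. Stirling's formula gives $|d\nu|\le C\sqrt N e^{-N'(1-\cos s)}ds$. Its total variation is therefore bounded, and the part with $|s|>N^{-1/4}$ has variation $e^{-\Omega(\sqrt N)}$.

That part is negligible. Indeed, Cauchy's estimate gives $|R_L|\le r_0^{-L}$, so the absolute sum over all shapes and lengths is $\exp(O(\log N\log\log N))$. We may thus replace the factorial ratio by $\zeta^v$ and work uniformly for $\zeta=1+o(1)$.

Now write $R_{L_h}=\oint_{|z_h|=2}R(z_h)z_h^{-L_h}\,dz_h/(2\pi\mathrm iz_h)$. A long chain used by the set $I$ of paths contributes

$$\sum_{\ell\ge2}\zeta^{\ell-1}\Big(\frac{\Delta^{1-|I|}Q_{|I|}}{\prod_{h\in I}z_h}\Big)^\ell,\tag{11}$$

and a short chain contributes the term $\ell=1$. There is also a factor $\zeta^b$.

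For $|I|\ge2$, Eq. (11) is holomorphic and uniformly bounded when all $|z_h|\ge r_0$, because $\Delta^{|I|-1}r_0^{|I|}\ge(\Delta r_0^2)^{|I|/2}>1$. For $|I|=1$, it is rational, and its only poles in $|z_h|\ge r_0$ are $\zeta\theta_1,\dots,\zeta\theta_d$.

Deform each contour to $\partial\mathbb D_0$ together with the small circles. Every chain factor is bounded by $C$ on these contours. If path $h$ has no long private chain, its small circles contribute zero, and Eq. (2) supplies a factor $O(N^{-2})$.

**Leading shapes.** Suppose exactly $k'$ paths have a long private chain. Delete one such chain from each of them. Every junction remains connected to a terminal, so $J-k'\ge b$, or $x\ge k'$. The contribution of the shape is at most

$$C^JN^{k-x-2(k-k')}=C^JN^{-(x-k')-(k-k')}.$$

By the count of shapes, everything except $x=k'=k$ contributes $o(1)$ in total.

Only finitely many shapes remain. In each, the deletion leaves a forest with exactly one terminal per tree. Each path runs outward in one tree, crosses its deleted chain, and runs inward in another. No forest chain is private: no other path could visit its outer endpoint, which would then have degree two.

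Let $N\to\infty$, so that $\zeta\to1$, $Q_r\to P$ for $r\ge2$, and $R\to1$ on the small circles. Including the factor $1/z_h$, the private chain of path $h$ contributes

$$\sum_{j\ge1}\frac{\theta_j^2}{z_h^2(z_h-\theta_j)}\,\varphi_j\otimes\varphi_j.$$

Taking residues chooses an index $j_h\le d$, sets $z_h=\theta_{j_h}$, and places $\varphi_{j_h}$ at both ends of the chain. A shared chain, summed over its lengths, becomes $\sum_{\ell\ge1}(\Delta P/\mu_I)^\ell$, with $\mu_I=\prod_{h\in I}\mu_{j_h}$.

At a terminal, the paths ending there split according to an arbitrary partition. At any other junction, they split into at least two groups. This is exactly the recursion in Eq. (9). The limit is therefore

$$\sum_{j_1,\dots,j_k\le d}\ \prod_u\mathbb E\Big[\prod_{h:\,u\in\{u_h,v_h\}}W_{u,j_h}\ \Big|\ \sigma_u\Big],$$

which is the conditional expectation of $\prod_h\langle W_{u_h},W_{v_h}\rangle$. This proves convergence of moments.

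**Convergence in law.** Add $n$ further terminals $v$, and put $\widehat W_u=n^{-1}\sum_vK_{uv}\varphi(\sigma_v)$. We have $\mathbb E[\varphi(\sigma)W^\top]=I_d$. Let $n$ grow sufficiently slowly with $N$. Moment convergence and the law of large numbers then give two conclusions: the joint moments of $(\sigma_u,\widehat W_u)_u$ tend to those of $(\sigma_u,W_u)_u$, and $K_{uu'}-\langle\widehat W_u,\widehat W_{u'}\rangle\to0$ in $L^2$. The limit has exponential moments, so its law is determined by its moments. □

### A.3 A cumulant identity and its chain bounds

Throughout the lower bound, condition on $\sigma_S$; all estimates are uniform in its value. Put $\alpha=N^{-\delta}$ and $D=\lfloor c(\log N)^2/\log\log N\rfloor$, and let $N$ be large. The constant $c$ is chosen last, and no constant $C$ depends on it. Edge sets are identified with graphs without isolated vertices. Norms of functions of the unannotated types are $L^2$ norms under their product law.

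**Separating types from edge noise.** Let $Y_e=\sqrt{N/\Delta}\,(A_e-\Delta/N)$ and $P_{uv}=P(\sigma_u,\sigma_v)$. Given the types, $Y_e$ has mean $s_e=\sqrt{\Delta/N}(P_e-1)$ and variance $P_e(1-O(1/N))$.

We may take $g$ multilinear in $Y$. For an edge set $\beta$, write $g_\beta=(\partial_\beta g)(s)$ and $P_\beta=\prod_{e\in\beta}P_e$. Taylor's formula gives $g=\sum_\beta g_\beta\prod_{e\in\beta}(Y_e-s_e)$. Hence $\mathbb E[g\mid\sigma]=g_\emptyset$ and $\mathbb Eg^2\ge\frac12\sum_\beta\mathbb E[P_\beta g_\beta^2]$. Rescale $g$ so that

$$\sum_\beta\mathbb E[P_\beta g_\beta^2]=1.\tag{12}$$

Since $P$ is positive, $C^{-D}\le P_\beta\le C^D$ for $|\beta|\le D$. In particular, $\sum_\beta\|g_\beta\|^2\le C^D$.

**The identity.** Let $\mathcal B$ be either the constants or $\mathcal A$. Let $\mathbb E_{\mathcal B}$ denote conditional expectation given the $\mathcal B$-cells of all unannotated types. Since $P$ is symmetric and preserves $\mathcal B$,

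$$\sqrt\Delta\,(P-1)=w_0+w,\qquad w_0\in\mathcal B\otimes\mathcal B,\quad w\in\mathcal B^\perp\otimes\mathcal B^\perp.$$

Put $\tau=\max(1,\|w\|_{\rm op})$, so that $|w^\ell(a,a')|\le C\tau^\ell$. For $\mathcal B=\mathcal A$ we have $\tau=1$, since $\mathcal A$ contains every supercritical eigenfunction. This is where the threshold enters.

Write $s_e=s_e^0+\eta_e$ with $\eta_{uv}=w(\sigma_u,\sigma_v)/\sqrt N$, and put $\eta_\gamma=\prod_{e\in\gamma}\eta_e$. On multilinear polynomials $\partial_e^2=0$, and translation by $\eta$ is the operator $\mathcal M=\sum_\gamma\eta_\gamma\partial_\gamma$. Thus

$$g_\beta=(\mathcal M\partial_\beta g)(s^0),\qquad\mathbb E_{\mathcal B}g_\beta=\big((\mathbb E_{\mathcal B}\mathcal M)\partial_\beta g\big)(s^0).$$

The operator $\mathbb E_{\mathcal B}\mathcal M$ is the identity plus a nilpotent operator, so it is invertible.

Let $U$ be a nonempty set of unannotated vertices. Let $F=\prod_{u\in U}f_u(\sigma_u)$, with unit vectors $f_u\in\mathcal B^\perp$. Define $G_\gamma$ by

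$$\sum_\gamma G_\gamma\partial_\gamma=\mathbb E_{\mathcal B}[F\mathcal M]\,(\mathbb E_{\mathcal B}\mathcal M)^{-1}.$$

Then $\mathbb E_{\mathcal B}[Fg_\beta]=\sum_\gamma G_\gamma\,\mathbb E_{\mathcal B}g_{\beta\cup\gamma}$, summed over $\gamma$ disjoint from $\beta$. Each $G_\gamma$ depends only on the cells, so

$$\mathbb E[Fg_\beta]=\sum_{\gamma\cap\beta=\emptyset}\mathbb E[G_\gamma\,g_{\beta\cup\gamma}].\tag{13}$$

Expanding the inverse gives

$$G_\gamma=\sum_{n\ge0}(-1)^n\sum_{\substack{\gamma=\gamma_0\sqcup\dots\sqcup\gamma_n\\\gamma_1,\dots,\gamma_n\ne\emptyset}}\mathbb E_{\mathcal B}[F\eta_{\gamma_0}]\prod_{j=1}^n\mathbb E_{\mathcal B}\eta_{\gamma_j}.\tag{14}$$

Call a graph $\gamma$ with at most $D$ edges *admissible* if it contains $U$, each of its components meets $U$, and all its leaves lie in $U\cup S$. Fix a vertex set $Z\supseteq U$ with $|Z|\le4D$. A vertex of $\gamma$ is *plain* if it has degree two and lies outside $Z\cup S$. The other vertices are *junctions*. They cut an admissible graph into $J=J(\gamma)$ chains, possibly closed. There are at most $2J$ junctions, so $J\ge|U|/2$.

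**Lemma 1 (Chain bounds).** *For $|\gamma|\le D$, the function $G_\gamma$ vanishes unless $\gamma$ is admissible. If $|\Xi|\le1$ depends on at most $t$ types, then*

$$|\mathbb E[G_\gamma\Xi]|\le D^{CJ}C^t\tau^{|\gamma|}N^{-|\gamma|/2},\qquad|G_\gamma|\le D^{CJ}C^{|\gamma|}N^{-|\gamma|/2}.\tag{15}$$

*For each $J$,*

$$\sum_{\gamma\text{ admissible with }J\text{ chains}}N^{-|\gamma|}\le(D^C\alpha^{1/3})^J.\tag{16}$$

*Proof.* Given the cells, the types are independent and functions in $\mathcal B^\perp$ have mean zero. A term of Eq. (14) therefore vanishes if $\gamma_0$ misses a vertex of $U$, or if some $\gamma_j$ has a leaf outside $U\cup S$.

Suppose a component of $\gamma$ misses $U$. Set $\partial_e=0$ outside $\gamma$. That component contributes the same factor to $\mathbb E_{\mathcal B}[F\mathcal M]$ and to $\mathbb E_{\mathcal B}\mathcal M$. It cancels in the quotient, so $G_\gamma=0$. This proves the first assertion.

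In a nonzero term, the two edges at a plain vertex lie in the same $\gamma_j$. Each chain thus lies in one part, which leaves at most $(J+1)^J$ terms. Since $|F|\le C^{2J}$, the pointwise bound follows.

For the other bound, replace $\Xi$ by $\mathbb E_{\mathcal B}\Xi$. Represent the factors of Eq. (14) using copies of the types that are independent given the cells. A plain vertex on which $\Xi$ does not depend occurs through just one copy. That copy has law $\pi$ and is independent of the variables at all other vertices. Integrating these vertices leaves at most $J+t$ factors $w^\ell$, whose lengths sum to $|\gamma|$. This proves Eq. (15).

For Eq. (16), first choose the incidences and lengths of the chains. Then mark each junction as a specified vertex of $Z$, as another annotated vertex, or as neither. There are at most $D^{CJ}$ choices. Suppose the three kinds number $z$, $l$ and $b$, and the graph has $v$ vertices and $e$ edges.

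There are at most $N^{v-z}\alpha^l$ placements. Every component meets $Z$, so $e-v+z\ge0$. Using $1/N\le\alpha$, their total weight is at most

$$N^{-(e-v+z)}\alpha^l\le\alpha^{e-v+z+l}=\alpha^{J-b},$$

because $v=(e-J)+z+l+b$. Junctions of the third kind have degree at least three. Hence $3b\le2J$ and $J-b\ge J/3$. □

### A.4 Low degree in the graph gives low order in the types

The products $\varphi_\omega=\prod_{u\notin S}\varphi_{\omega_u}(\sigma_u)$ form an orthonormal basis. The *order* of $\varphi_\omega$ is the number of nonzero entries of $\omega$. Write $f^{\le t}$ and $f^{>t}$ for the corresponding projections.

**Lemma 2 (Order reduction).** *For every $t\ge1$,*

$$\sum_\beta\|g_\beta^{>t}\|^2\le C^D\alpha^{t/8}.$$

*Proof.* Take $\mathcal B$ to be the constants, $F=\varphi_\omega$, $U=\operatorname{supp}\omega$ and $Z=U\cup V(\beta)$. Only $|U|\le2D$ can contribute. Now $G_\gamma$ is a number, and Eq. (13) reads

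$$\mathbb E[\varphi_\omega g_\beta]=\sum_\gamma G_\gamma h_{\beta\cup\gamma},\qquad h_\beta=\mathbb Eg_\beta,\qquad\sum_\beta h_\beta^2\le C^D.$$

Fix the union $\beta\cup\gamma$ and the number $J$. A plain vertex has degree two in this union, because it is not a vertex of $\beta$. Each chain is therefore determined by its first oriented edge and its length. The index $\omega$ is supported on the junctions. Hence at most $(2D^2q^2)^J$ admissible triples $(\beta,\gamma,\omega)$ give this union and this $J$.

Put $H=4D^2q^2$. By Cauchy–Schwarz, summing over admissible $\gamma$ disjoint from $\beta$,

$$\mathbb E[\varphi_\omega g_\beta]^2\le\Big(\sum_\gamma G_\gamma^2H^{J(\gamma)}\Big)\Big(\sum_\gamma H^{-J(\gamma)}h_{\beta\cup\gamma}^2\Big).$$

If $|U|>t$, Lemma 1 bounds the first factor by

$$C^D\sum_{J>t/2}(D^C\alpha^{1/3})^J\le2C^D\alpha^{t/8},$$

since $D^C\alpha^{1/3}\le\alpha^{1/4}\le1/2$ for large $N$. The second factor, summed over $(\beta,\omega)$, is at most $\sum_{J\ge1}2^{-J}\sum_\beta h_\beta^2\le C^D$. □

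The weight $P_\gamma$ in Eq. (12) can be exponentially small in $|\gamma|$. Replacing it by its minimum would lose the exact threshold. For functions of low order, the loss is much smaller.

**Lemma 3 (Removing the variance weight).** *Let $\gamma$ be admissible with $J$ chains, and let $f$ have order at most $t$, where $t\ge1$. Then*

$$\|f\|^2\le D^{C(t+J)}\,\mathbb E[P_\gamma f^2].$$

*Proof.* Fix all types except those at the plain vertices of $\gamma$. Removing the at most $2J$ factors $P_e$ incident to junctions costs $C^J$. The remaining weight defines independent stationary Markov chains on paths with at most $D$ vertices in total.

Let $\varepsilon=\frac12\min P$ and write $P=\varepsilon+(1-\varepsilon)P'$. The kernel $P'$ is stochastic and $P'\ge\varepsilon$. The law of the chains is thus a mixture: cut each edge independently with probability $\varepsilon$, and run an independent stationary $P'$-chain on each piece.

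With probability at least one half, every piece has at most $C\log D$ vertices. For such a set of cuts, each piece has at most $D^C$ configurations, each of probability at least $D^{-C}$.

The function $f$ is a sum of functions of at most $t$ pieces. Choose an orthonormal basis containing the constant on each piece, and expand $f$ in the product basis. At most $D^{Ct}$ basis functions occur, each bounded by $D^{Ct}$. Cauchy–Schwarz gives

$$\sup f^2\le D^{Ct}\,\mathbb E[f^2\mid\text{cuts}],$$

where the supremum is over the plain types. Average over the cuts and then over the fixed types. □

### A.5 Proof of Theorem 3

**Part (a).** By Theorem 1, $\mathbb Eg^2$ has a finite limit, and

$$\mathbb E[g\,y(\sigma_i)]\longrightarrow\sum_{n=0}^p\binom pn\big\|\mathbb E[y(\sigma)W^{\otimes n}]\big\|^2.$$

This is positive exactly when $y\not\perp\mathcal V_p$. Theorem 2 gives $\mathcal V_p=\mathcal A$.

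**Part (b).** Take $\mathcal B=\mathcal A$, $U=Z=\{i\}$ and $F=y(\sigma_i)$. Equation (13) with $\beta=\emptyset$ gives

$$\mathbb E[g\,y(\sigma_i)]=\sum_\gamma\mathbb E[G_\gamma^{\le t}g_\gamma^{\le t}]+\sum_\gamma\mathbb E[G_\gamma g_\gamma^{>t}].\tag{17}$$

By Lemma 1, there is a constant $C_1$ with $\sum_\gamma\|G_\gamma\|^2\le C_1^D$. Enlarge it so that also $P_\beta\le C_1^D$. Choose $t=\lceil C_0D/\log N\rceil$. Since $D\ge\log N$, Lemma 2 gives, for a sufficiently large constant $C_0$,

$$C_1^D\sum_\beta\|g_\beta^{>t}\|^2\le1/N.$$

The second sum in Eq. (17) is therefore at most $N^{-1/2}$ in absolute value. The same estimate and Eq. (12) give

$$\sum_\gamma\mathbb E[P_\gamma(g_\gamma^{\le t})^2]\le4.\tag{18}$$

Each $G_\gamma$ depends on at most $2D$ types. Thus $G_\gamma^{\le t}$ involves at most $(2Dq+1)^t$ basis functions, each bounded by $C^t$. The first bound in Eq. (15), with $\tau=1$, yields

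$$\|G_\gamma^{\le t}\|^2\le D^{C(t+J)}N^{-|\gamma|}.$$

Apply Lemma 3 to $g_\gamma^{\le t}$, then Cauchy–Schwarz with Eqs. (18) and (16). The first sum in Eq. (17) is at most

$$2\Big(\sum_{\gamma\text{ admissible}}D^{C(t+J(\gamma))}N^{-|\gamma|}\Big)^{1/2}\le2D^{Ct}\Big(\sum_{J\ge1}(D^C\alpha^{1/3})^J\Big)^{1/2}\le3D^{Ct}\alpha^{1/8}.$$

Our choices give $D^{Ct}\le N^{C_2c}$, with $C_2$ independent of $c$. For small $c$, the absolute value of Eq. (17) is therefore at most $N^{-\delta/10}$. Since $\mathbb Eg^2\ge1/2$, this proves Eq. (6) conditionally on $\sigma_S$, after decreasing $c$ if necessary. Averaging over $\sigma_S$ and applying Cauchy–Schwarz completes the proof. □

### A.6 Proofs of the corollaries

**Corollary 1.** For fixed $m$ and $T$, the ridge score is a continuous function of the features and labels. Theorem 1 therefore replaces $\Phi_u$ by $(\langle W_u,W_v\rangle)_{v\in T}$ as $N\to\infty$. Equation (9) gives

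$$\mathbb EW=0,\qquad\mathbb E[W_jW_k]=\mathbf 1_{j=k}\Big(1-\frac1{\Delta\theta_j^2}\Big)^{-1}.$$

This covariance is nonsingular, so the landmark vectors span $\mathbb R^d$ with probability tending to one as $|T|\to\infty$. On that event, the features span all polynomials of degree at most $p$ in $W_u$. The law of large numbers sends the fitted function to $f_p$, and the fixed penalty vanishes relative to the summed loss.

The same covariance gives the formula for $\Gamma_1$. The criterion for $\Gamma_p>0$ is the definition of $\mathcal V_p$. Finally, since $\mathbb Ey=0$,

$$\Gamma_p=\mathbb E[yf_p]=\int_{\mathbb R}\mathbb E[y\,\mathbf 1_{f_p>s}]\,ds.$$

If $\Gamma_p>0$, the integrand is positive at some $s$ that is not an atom of $f_p$. For binary $y$, thresholding there has limiting accuracy $\frac12+\mathbb E[y\,\mathbf 1_{f_p>s}]>\frac12$. □

**Corollary 2.** The space $\mathcal V_1$ is invariant under $P$. If $\mathcal V_2=\mathcal V_1$, Eq. (4) places every $\varphi_j\varphi_k$ in $\mathcal V_1$. Then $\mathcal V_1$ is an invariant algebra and equals $\mathcal A$. The converse follows from $\mathcal V_1\subseteq\mathcal V_2\subseteq\mathcal A$.

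The algebra generated by $\mathcal V_1$ consists of all functions of $\varphi$. Its dimension is the number of distinct values of $\varphi$, whereas $\dim\mathcal V_1=d+1$. This proves the equivalence with (iii).

When the conditions hold, Theorem 3(b) applies to every target $y\perp\mathcal V_1$. When they fail, any unit vector $y\in\mathcal V_2\cap\mathcal V_1^\perp$ has $\Gamma_1=0<\Gamma_2$. □
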